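# Cycles, Principles and the Existence of Descriptive Preferred Answer Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Šimko's descriptive semantics $\mathcal{PAS}_G$ is intended for applications in which the developer does not control the preferences on rules. Such preferences can leave a consistent program without a preferred answer set. We ask which finite propositional programs are protected against this. We first consider guarded programs, in which of any two rules with complementary heads one defeats the other; all normal programs are guarded. A guarded program without odd cycles has a preferred answer set under every preference relation, and one can be found in polynomial time. More generally, a dependency graph guarantees that preferences preserve the consistency of guarded programs exactly when none of its even cycles reaches an odd cycle. It guarantees Brewka and Eiter's Principle II exactly when none of its even cycles contains a positive arc. Finally, we show that deciding whether a given program has a preferred answer set under every preference relation is $\Pi_2^P$-complete.

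## Introduction

Preferences on rules allow a user to override the defaults of a program without editing it. They can also leave the user with no answer.

**Example 1.** The following rules are the relevant part of the car recommender of Šimko (2014). Each user's rule $u_j$ is preferred over each developer's rule $r_i$.

$$
\begin{array}{ll}
r_1: & nice(car_1)\leftarrow\\
r_2: & safe(car_2)\leftarrow\\
r_3: & rec(car_1)\leftarrow nice(car_1),\ \mathit{not}\ \neg rec(car_1)\\
u_1: & \neg rec(car_2)\leftarrow rec(car_1)\\
u_2: & \neg rec(car_1)\leftarrow rec(car_2)\\
u_4: & rec(car_2)\leftarrow safe(car_2),\ \mathit{not}\ \neg rec(car_2)
\end{array}
$$

The semantics $\mathcal{PAS}_G$ recommends $car_2$. Suppose that this car is sold, and the developer adds $inc\leftarrow rec(car_2),\ \mathit{not}\ inc$. The program still has an answer set, but it no longer has a preferred one.

The requirement violated here is called Principle III. The prescriptive approaches (Brewka and Eiter 1999; Wang, Zhou, and Lin 2000; Delgrande, Schaub, and Tompits 2003) violate it already when $a\leftarrow\mathit{not}\ b$ is preferred over the fact $b$. Šimko showed that $\mathcal{PAS}_G$ ignores preferences on stratified programs. For general programs he rejected Principles II and III, giving one counterexample to each. A developer who cannot foresee the preferences needs to know how far these counterexamples extend.

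Without preferences, existence is governed by the parity of the number of negative arcs on cycles of the dependency graph. A normal program without odd cycles has an answer set (Dung 1992; Fages 1994), and no weaker condition on the graph suffices (Papadimitriou and Yannakakis 1997). Without even cycles there is at most one answer set (You and Yuan 1994; Lin and Zhao 2004). Trinh et al. (2025) give a recent account.

For programs with preferences, Konczak, Schaub, and Linke (2003) describe the prescriptive preferred answer sets of a given ordered program by graph colourings. Zhang (2003) proves splitting theorems for a different semantics. We know of no existence result for $\mathcal{PAS}_G$ under arbitrary preferences beyond the stratified case.

Our goal is to determine what can be guaranteed *for all preference relations at once*. There are three main results.

1. Every guarded program without odd cycles has a preferred answer set, computable in polynomial time (Corollary 1).
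2. We characterize the dependency graphs on which preferences are always ignored, those on which Principle II always holds, and those on which Principle III always holds for guarded programs (Proposition 7). Šimko's counterexamples are an even cycle with positive arcs, and an even cycle that feeds an odd one. These turn out to be the only obstructions.
3. For an individual program, deciding whether Principle III holds under all preferences is $\Pi_2^P$-complete (Proposition 9).

After the preliminaries we express $\mathcal{PAS}_G$ by an antimonotone operator. We then treat odd cycles and even cycles, and combine the two. The complexity result follows. We close with the other two descriptive approaches and with Example 1.

## Preliminaries

### Syntax

A *literal* is an atom $a$ or its classical negation $\neg a$. A *program* $P$ is a finite set of rules
$$l_0\leftarrow l_1,\dots,l_m,\ \mathit{not}\ l_{m+1},\dots,\mathit{not}\ l_n$$
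over literals, with head $l_0$, positive body $\{l_1,\dots,l_m\}$ and negative body $\{l_{m+1},\dots,l_n\}$. A rule $p$ *defeats* $r$ if the head of $p$ is in the negative body of $r$. A set of rules defeats, or is defeated, if one of its members does, or is. A *preference relation* $<$ is a strict partial order on $P$, and $p<r$ means that $r$ is preferred.

We call $P$ *guarded* if, of any two rules with complementary heads, at least one defeats the other. Example 1 is guarded, and so is every *normal* program, that is, every program without classical negation.

### Dependency Graphs

The *graph* of $P$ has the literals of $P$ as vertices. Each rule contributes a positive arc from each literal of its positive body to its head, and a negative arc from each literal of its negative body to its head.

Cycles are directed and simple, and loops count as cycles. A cycle is *positive*, *odd* or *even* if its number of negative arcs is zero, odd, or even and nonzero, respectively. One cycle *reaches* another if there is a path, possibly of length zero, from the first to the second.

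An arc *respects* a colouring of the vertices with two colours if its ends have different colours exactly when the arc is negative. We also regard a set of literals as a colouring, by membership.

A set $U$ of vertices is *closed* if it contains all predecessors of its members. We write $P_U$ for the set of rules with heads in $U$.

### Answer Set Semantics

We use Šimko's presentation of answer sets (Gelfond and Lifschitz 1991). A *fragment* is a set of rules that can be listed so that every positive body literal is the head of an earlier rule. Unions of fragments are fragments, and $\mathcal Q(Z)$ denotes the largest fragment contained in $Z$. The operator
$$\Gamma(R)=\mathcal Q(\{r\in P: R\text{ does not defeat }r\})$$
is antimonotone. Its fixpoints are the *generating sets*. The *answer sets*, collected in $\mathcal{AS}(P)$, are the consistent sets $head(R)$ with $R$ a generating set.

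Equivalently, $R$ is a generating set iff it is a fragment and consists of exactly the rules whose bodies are true in $head(R)$. If there is no positive cycle, the second condition implies the first. A generating set does not defeat itself, so in a guarded program its set of heads is consistent.

### Preferred Answer Sets

The following definitions are from Šimko (2014). A fragment $X$ *overrides* a fragment $Y$ if they defeat each other, and for every $r\in X$ defeated by $Y$ there is $p\in Y$ defeated by $X$ with $p<r$.

The *reduct* with respect to a set $E$ of fragments consists of the fragments that override every member of $E$ that defeats them. If the reduct equals $E$, then $E$ is a *preferred stable fragment set*. The *preferred answer sets*, collected in $\mathcal{PAS}_G(P,<)$, are the consistent sets $head(\bigcup E)$ for such $E$.

## Principles

The semantics $\mathcal{PAS}_G$ satisfies Principle I of Brewka and Eiter (1999). We study the two remaining principles, numbered as in Šimko (2014).

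**Principle II.** Suppose that $S$ is a preferred answer set of $(P,<)$, and that the positive body of a rule $r$ is not contained in $S$. Then $S$ is a preferred answer set of $(P\cup\{r\},<')$ whenever $<'$ agrees with $<$ on $P$.

**Principle III.** If $\mathcal{AS}(P)\neq\emptyset$, then $(P,<)$ has a preferred answer set.

## Preferred Answer Sets as Fixpoints

We first replace sets of fragments by sets of rules. The idea of discounting less preferred rules that a derivation itself defeats also appears in Brewka's (1996) well-founded semantics with priorities.

**Definition 1 (Withstanding).** A fragment $X$ *withstands* a set $R\subseteq P$ if, for every $r\in X$, each fragment $Y\subseteq R$ that defeats $r$ contains a rule $p<r$ defeated by $X$. Let $W(R)$ be the union of all fragments that withstand $R$. We call $R$ a *preferred set* if $W(R)=R$.

Thus $X$ withstands $R$ iff it overrides every fragment in $R$ that defeats it.

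**Example 2.** Let $r_1$ be $a\leftarrow x$, let $r_2$ be $x\leftarrow\mathit{not}\ b$, and let $r_3$ be $b\leftarrow\mathit{not}\ a$, with $r_2<r_3$. Then $W(\{r_1,r_2\})=\{r_1,r_2,r_3\}$ and $W(\{r_3\})=\{r_3\}$. Only the second generating set is preferred.

**Proposition 1.**

(a) $W(R)$ withstands $R$ and contains $\Gamma(R)$. It is antimonotone in $R$ and monotone in $<$.

(b) $W(R)$ can be computed in polynomial time.

(c) If $R$ is a generating set and $X=W(R)$, then $\Gamma(X)\subseteq R\subseteq X$, and $\Gamma(X)$ does not defeat $X$.

*Proof:* (a) The condition on a rule $r$ remains true when $X$ grows, so withstanding is preserved by unions. The fragment $\Gamma(R)$ withstands $R$ vacuously. The monotonicity claims follow from the definition.

(b) Call $r\in X$ *exposed in $X$* if it is defeated by
$$\mathcal Q\big(R\setminus\{p: p<r\text{ and }X\text{ defeats }p\}\big).$$
A fragment withstands $R$ iff none of its rules is exposed in it. Start with $X=\mathcal Q(P)$. Repeatedly delete the exposed rules and apply $\mathcal Q$. No rule of $W(R)$ is exposed in a superset of $W(R)$, so $W(R)\subseteq X$ throughout. After at most $|P|$ rounds $X$ withstands $R$, and hence equals $W(R)$.

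(c) We have $R=\Gamma(R)\subseteq X$, and so $\Gamma(X)\subseteq R$. The fragment $\Gamma(X)$ contains no rule defeated by $X$. Since $X$ withstands $R$, this fragment cannot defeat $X$. ∎

**Proposition 2.** Every preferred set is a generating set. The preferred answer sets are exactly the consistent sets $head(R)$ with $R$ a preferred set.

*Proof:* Two fragments, equal or not, cannot override each other, since that would give an infinite descending chain in $<$. Write $F(R)$ for the set of fragments contained in $R$. The reduct with respect to $F(R)$ consists of the fragments that withstand $R$.

Let $E$ be a preferred stable fragment set and $R=\bigcup E$. If a member of $E$ defeated a member of $E$, the two would override each other. So $R$ does not defeat itself. Every fragment in $R$ therefore belongs to the reduct, which gives $E=F(R)$ and $W(R)=R$.

Conversely, let $W(R)=R$. Then $R$ withstands itself and does not override itself, so it does not defeat itself. Hence the fragments that withstand $R$ are exactly those in $F(R)$, and $F(R)$ is a preferred stable fragment set. Moreover, $R\subseteq\Gamma(R)\subseteq W(R)=R$. ∎

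For the empty relation, $W$ and $\Gamma$ agree on fragments, so every generating set is preferred. The next statement is an analogue of one half of the splitting theorem of Lifschitz and Turner (1994).

**Proposition 3.** Let $U$ be closed, and let $W_U$ be the operator of $P_U$ with the restricted preference relation. Then $W(R)\cap P_U=W_U(R\cap P_U)$. In particular, preferred sets of $P$ restrict to preferred sets of $P_U$, and generating sets restrict to generating sets.

*Proof:* If $Z$ is a fragment, then so is $Z\cap P_U$, and the two defeat the same rules of $P_U$. Apply this to $X$ in Definition 1: if $X$ withstands $R$, then $X\cap P_U$ withstands $R\cap P_U$. Apply it to $Y$: a fragment of $P_U$ that withstands $R\cap P_U$ also withstands $R$. ∎

## Odd Cycles

We show that a preferred set can always be extended over a part of the program that has no odd cycle. The proof adapts the classical method of signings (Kunen 1989). The new point is that withstanding separates along a signing, although it refers to defeats in both directions.

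**Proposition 4.** Let $U$ be a closed set that contains the vertices of all odd cycles. Every preferred set $T$ of $P_U$ is the restriction of a preferred set of $P$, which can be computed from $T$ in polynomial time.

*Proof:* We add the strongly connected components outside $U$ one at a time, in topological order. It therefore suffices to treat the case $P=P_{U\cup K}$, where $K$ is a single component.

Every closed walk in $K$ decomposes into cycles, so it has an even number of negative arcs. Colour each vertex of $K$ by the parity of the number of negative arcs on a walk to it from a fixed vertex. This colouring is well defined, and all arcs inside $K$ respect it. Let $K_0,K_1$ be its classes, and let $P_i$ be the set of rules with heads in $K_i$. Then:

$(*)$ A rule of $P_U\cup P_i$ has its positive body in $U\cup K_i$ and its negative body in $U\cup K_{1-i}$.

For $Z\subseteq P_{1-i}$ put $f_i(Z)=W(T\cup Z)\cap P_i$. We claim that for all $Z_0\subseteq P_0$ and $Z_1\subseteq P_1$,
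$$W(T\cup Z_0\cup Z_1)\cap P_i=f_i(Z_{1-i}).\tag{1}$$

The inclusion $\subseteq$ holds by antimonotonicity. For the converse, let $X=W(T\cup Z_{1-i})$ and $X'=X\cap(P_U\cup P_i)$. By $(*)$, $X'$ is a fragment. Suppose that a fragment $Y\subseteq T\cup Z_0\cup Z_1$ defeats $r\in X'$. By $(*)$, the set $Y'=Y\cap(P_U\cup P_{1-i})$ is a fragment that still defeats $r$. It lies in $T\cup Z_{1-i}$, so it contains a rule $p<r$ defeated by $X$. By $(*)$ again, $p$ is defeated by $X'$. Thus $X'$ withstands $T\cup Z_0\cup Z_1$, which proves (1).

Both maps $f_i$ are antimonotone, so $f_0\circ f_1$ is monotone. Iteration from $\emptyset$ reaches a fixpoint $Z_0$ in at most $|P|$ steps. Put $Z_1=f_1(Z_0)$ and $R=T\cup Z_0\cup Z_1$. By (1), $W(R)\cap P_i=Z_i$. By Proposition 3, $W(R)\cap P_U=T$. Hence $W(R)=R$. The time bound follows from Proposition 1(b). ∎

Taking $U=\emptyset$ gives our first main result.

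**Corollary 1.** A guarded program without odd cycles has a preferred answer set under every preference relation. One can be computed in polynomial time.

**Example 3.** Guardedness cannot simply be omitted. The program with the rules $a\leftarrow\mathit{not}\ b$ and $b\leftarrow\mathit{not}\ a$ and the fact $\neg a$ has no odd cycle. Its only answer set $\{b,\neg a\}$ is lost when the first rule is preferred over the second.

## Even Cycles

We now ask when preferences can reject a generating set. Let $L$ and $M$ be the least and the greatest fixpoint of $\Gamma^2$. Then $\Gamma(L)=M$, $\Gamma(M)=L$, and every generating set lies between $L$ and $M$. The equality $L=M$ says that the well-founded model is total, with literals read as atoms (Van Gelder 1993).

**Notation.** For $R\subseteq P$, the relation $<_R$ prefers every rule outside $R$ over every rule in $R$, and makes no other comparisons.

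**Proposition 5.** For a generating set $R$ the following are equivalent:

(i) $L=M$;

(ii) $R$ is preferred under every preference relation;

(iii) $R$ is preferred under $<_R$.

*Proof:* Assume (i), and let $X=W(R)$. Proposition 1(c) gives $X\subseteq\Gamma^2(X)$. Hence $R\subseteq X\subseteq M=R$, which proves (ii). Clearly (ii) implies (iii).

Assume (iii). Let a fragment $Y\subseteq R$ defeat $r\in M$. Then $r\notin R$. Since $L$ does not defeat $M$, the fragment $Y$ is not contained in $L=\Gamma(M)$. So $M$ defeats some $p\in Y$, and $p<_R r$. Thus $M$ withstands $R$. It follows that $M=R$ and $L=\Gamma(R)=R$. ∎

Call a nonempty program *open* if it has no facts, has no positive cycle, and each of its literals is the head of a rule. In an open program $\Gamma(\emptyset)=P$ and $\Gamma(P)=\emptyset$, so $L\neq M$.

**Corollary 2.** No generating set $R$ of an open program is preferred under $<_R$.

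The next proposition locates the rules responsible for a rejection.

**Proposition 6.** Let $R$ be a generating set that is not preferred, and let $S=head(R)$. Let $X$ be minimal among the fragments that withstand $R$ and properly contain $R$. If $q\in X\setminus R$, then the arc of every body element of $q$ that is false in $S$ lies on an even cycle.

*Proof:* List the fragment $X$ beginning with $R$, and put $N=head(X)\setminus S$. The first rule after $R$ has its positive body in $S$, so it is defeated by $R$. Hence $X$ defeats $R$, and $N\neq\emptyset$.

For $n\in N$ let $q_n$ be the first listed rule with head $n$. The set $R\cup\{q_n:n\in N\}$ is a fragment in $X$ with the same heads as $X$, so it withstands $R$. By minimality it equals $X$.

Let $K$ be the graph on $S\cup N$ formed by those arcs of rules of $X$ that respect $S$. Every cycle of $K$ has an even number of negative arcs. Positive arcs inside $N$ go forward in the listing. Therefore every cycle of $K$ that meets $N$ is even.

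We show that the vertices of $N$ reach each other in $K$. Fix $n\in N$, let $A$ be the set of vertices that reach $n$ in $K$, and put
$$X_A=R\cup\{q_g:g\in N\cap A\}.$$
This set is a fragment. Suppose that a fragment $Y\subseteq R$ defeats $r\in X_A$. Then $r=q_g$ for some $g\in N\cap A$. The rules of $Y$ with heads in $A$ form a fragment that still defeats $r$. So one of them, $p$, satisfies $p<r$ and has a literal $h\in head(X)$ in its negative body. As $p\in R$, we have $h\in N$. The negative arc from $h$ to the head of $p$ is in $K$, so $h\in A$, and $X_A$ defeats $p$. Thus $X_A$ withstands $R$, and minimality gives $N\subseteq A$.

Now let $q=q_n$. A false positive body literal of $q$ lies in $N$, so $n$ reaches it in $K$. Consider a false element $\mathit{not}\ s$, so that $s\in S$. The rules of $R$ whose heads reach $s$ in $K$ form a fragment that defeats $q$. Hence $X$ defeats one of them. So some vertex of $N$, and therefore $n$, reaches $s$. In both cases the arc lies on a cycle of $K$ through $n$. ∎

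Such an $X$ always exists, because $W(R)\supsetneq R$. Every rule outside $R$ has a false body element, and we obtain the following.

**Corollary 3.** In a program without even cycles every generating set is preferred.

## Exact Conditions on Graphs

Let $H$ be a finite directed graph with positive and negative arcs. A program is *over $H$* if its graph is isomorphic to a subgraph of $H$.

**Proposition 7.** Under $\mathcal{PAS}_G$, with preference relations ranging over all strict partial orders:

(a) $\mathcal{PAS}_G(P,<)=\mathcal{AS}(P)$ for all programs over $H$ iff $H$ has no even cycle.

(b) Principle II holds whenever $P\cup\{r\}$ is over $H$ iff no even cycle of $H$ contains a positive arc.

(c) Principle III holds for all guarded programs over $H$ iff no even cycle of $H$ reaches an odd cycle.

When a condition on $H$ fails, there is a normal counterexample with at most one rule for each atom.

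*Proof:* We first prove that the conditions are sufficient. For (a) this is Corollary 3.

For (b), let $R$ be the preferred set with $head(R)=S$. The body of $r$ is false in $S$, so $R$ is a generating set of $P\cup\{r\}$. Suppose that it is not preferred there, and take $X$ as in Proposition 6. Since $R$ is preferred in $P$, we have $X\not\subseteq P$, so $r\in X\setminus R$. A positive body literal of $r$ is false in $S$. Its positive arc lies on an even cycle, contrary to the assumption.

For (c), let $U$ be the set of vertices that reach an odd cycle in the graph of $P$. This set is closed, and $P_U$ has no even cycle. If $P$ has an answer set, then $P_U$ has a generating set by Proposition 3. That set is preferred by Corollary 3, and it extends to a preferred set of $P$ by Proposition 4. The heads of the extension are consistent because $P$ is guarded.

We turn to necessity. For a subgraph $J$ of $H$, let $P[J]$ be the normal program with one rule for each vertex $w$ of $J$. Its head is $w$, and its body has one element for each arc of $J$ entering $w$. Let $C$ be an even cycle, and let $\chi$ be a colouring that its arcs respect.

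(a) The program $P[C]$ is open, and both colour classes are answer sets. Apply Corollary 2.

(b) Let $u\to v$ be a positive arc of $C$, and let $r$ be the rule $v\leftarrow u$. Let $S$ be the colour class that avoids $u$ and $v$, with generating set $R$. Use the relation $<_R$. By Corollary 3, $R$ is preferred in $P[C]\setminus\{r\}$. By Corollary 2, it is not preferred in $P[C]$.

(c) Let $C$ reach an odd cycle $D$. We find a path $\pi$ and an arc $e$ with the following properties. The path starts on $C$, is otherwise disjoint from $C$, and ends at a vertex $u$; it may have length zero. The arc $e$ leads from $u$ to a vertex $v$ of $C\cup\pi$. When $\chi$ is extended so that the arcs of $\pi$ respect it, $e$ does not respect it.

- If $D$ is disjoint from $C$, follow a shortest path from $C$ to $D$ and then go once around $D$. Let $e$ be the last arc and $\pi$ the rest.
- Otherwise cut $D$ into segments at its vertices on $C$. Since $D$ is odd, the parity of some segment disagrees with the colours of its ends. Let $e$ be the last arc of that segment and $\pi$ the rest.

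Put $J=C\cup\pi\cup\{e\}$. Every cycle of $J$ other than $C$ uses $e$ and is odd. So $P[J]$ is open. Two arcs of $J$ enter $v$, and one enters every other vertex.

Let $S$ be an answer set of $P[J]$. An arc respects $S$ iff its body element has the same truth value as its head. So every arc that does not enter $v$ respects $S$. The path from $v$ to $u$ in $C\cup\pi$ respects both $S$ and $\chi$, and hence $e$ does not respect $S$. This forces $v$ to be false and the body element of $e$ to be true. The other body element of the rule for $v$ must then be false. So all arcs of $C\cup\pi$ respect $S$, and $S$ is the colour class that avoids $v$.

Conversely, a rule has a true body in this class exactly when its head is in the class. Thus $P[J]$ has exactly one answer set. By Corollary 2, some preference relation rejects it. ∎

If $H$ has no positive cycle, the condition in (c) can be tested in polynomial time. A component contains an odd cycle iff no colouring is respected by all its arcs. Keep the vertices that reach such a component, and subdivide every positive arc. It remains to look for a directed cycle of even length, which takes polynomial time (Robertson, Seymour, and Thomas 1999).

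## Individual Programs

A particular program can satisfy Principle III although its graph does not guarantee it. We now determine the complexity of recognizing such programs. The closest result we know concerns a different quantifier: it is $\Pi_2^P$-complete to decide whether a normal program has an answer set under every addition of facts (Alviano, Faber, and Woltran 2014).

The usual encoding of $\forall x\exists y\,\varphi$ fails for preferences. If $y$ is guessed by pairs of conflicting rules, a preference relation can fix $y$ just as it fixes $x$. We therefore let the preferences choose the initial contents of a memory, and let the program correct them.

### Transformation

**Definition 2 (Network).** A *network* is a finite set of Boolean variables, called *cells*. Each cell $c$ is either *free* or carries Boolean circuits $B_{c,0}$ and $B_{c,1}$ whose inputs are cells. An assignment $\sigma$ *bans* the value $v$ of $c$ if $B_{c,v}(\sigma)$ is true. No value of a free cell is banned. A *solution* is an assignment that bans none of its own values.

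An assignment $\sigma$ is *reachable* from $\tau$ if the cells on which they differ can be listed so that, for every listed cell $c$:

- $\sigma$ bans the value $\tau(c)$ of $c$, and
- each input of $B_{c,0}$ and $B_{c,1}$ is unlisted or is listed before $c$.

**Definition 3 (Transformation).** The program of a network has, for each cell, its own atoms $s_k,t_k$ with indices modulo 4, and $val_k,ban_k$ with indices modulo 2. For $k=0,1,2,3$ the cell has the rules

$$
\begin{array}{lrcl}
\alpha_k: & s_k&\leftarrow&\mathit{not}\ s_{k+2},\ \mathit{not}\ t_k\\
& t_{k-1}&\leftarrow& s_k,\ ban_k\\
& val_k&\leftarrow& s_k,\ \mathit{not}\ s_{k+1}.
\end{array}
$$

Each circuit $B_{c,v}$ is translated into acyclic rules without negation. We use two new atoms for each gate and one rule for each row of its truth table. These rules read the $val$ atoms of the inputs, and derive the atom $ban_v$ of $c$ when the output is true. The $ban$ atoms of a free cell have no rules.

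The program is normal, has polynomial size, and has no positive cycle. We say that a cell is in *position $k$* if its true $s$ atoms are $s_{k-1}$ and $s_k$. Its only true $val$ atom is then $val_k$, so the position represents the value $k\bmod 2$.

### Properties

**Proposition 8.** Let $P$ be the program of a network.

(a) The answer sets of $P$ correspond exactly to the choices of positions that represent solutions.

(b) For every assignment to the free cells, there is a preference relation under which all preferred answer sets agree with it.

(c) If a solution is reachable from every assignment, then $P$ has a preferred answer set under every preference relation.

*Proof:* (a) In an answer set, $s_k$ and $s_{k+2}$ are not both true. If both were false, then $t_k$ and $t_{k+2}$ would be true. Then $s_{k+1}$ and $s_{k+3}$ would both be true, which is impossible. So every cell is in some position $k$, and the circuits are evaluated correctly. Since $s_{k-1}$ is true, $t_{k-1}$ is false, and so $ban_k$ is false.

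Conversely, choose positions that represent a solution, and evaluate the remaining atoms. In position $k$, the only $t$ atom that can be true is $t_{k+2}$. So the $\alpha$ rules with true bodies are exactly $\alpha_{k-1}$ and $\alpha_k$. As there is no positive cycle, we have an answer set.

(b) To give a free cell the value $v$, put $\alpha_{v+2}<\alpha_v$ and $\alpha_{v+1}<\alpha_{v-1}$. No fragment derives a $t$ atom of this cell. Hence $\{\alpha_v\}$ and $\{\alpha_{v-1}\}$ withstand every set of rules, and every preferred set contains both rules.

(c) By Proposition 1(a), a set that is preferred under a total extension of $<$ is preferred under $<$. So assume that $<$ is total.

In each cell take the more preferred rule of $\{\alpha_0,\alpha_2\}$ and that of $\{\alpha_1,\alpha_3\}$. These are $\alpha_{k-1}$ and $\alpha_k$ for a unique $k$, the *initial position* of the cell. Let $\tau$ be the assignment represented by the initial positions, and let $\sigma$ be a solution reachable from $\tau$. Leave each unlisted cell in its initial position $k$, and put each listed cell in position $k+1$. By (a) this gives an answer set $S$, with generating set $R$.

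Let $X=W(R)$ and $T=\Gamma(X)$. By Proposition 1(c), $T\subseteq R\subseteq X$ and $T$ does not defeat $X$. Call an atom *in* if it belongs to $head(T)$, *out* if it does not belong to $head(X)$, and *settled* in either case. A settled atom is in iff it belongs to $S$. We use two facts.

- A rule whose positive body atoms are in and whose negative body atoms are out belongs to $T$.
- A rule with a positive body atom that is out, or a negative body atom that is in, does not belong to $X$.

Consequently, an atom is settled once all body atoms of its rules are settled.

*Reading a cell.* Suppose that a cell is in position $k$ in $S$, and that $s_{k+1}$ and $s_{k+2}$ are out. Then $t_k$ is out, $s_k$ is in, and $val_k$ is in. The two rules for $val_{k+1}$ have the bodies $s_{k+1},\mathit{not}\ s_{k+2}$ and $s_{k-1},\mathit{not}\ s_k$. So $val_{k+1}$ is out. Both $val$ atoms are therefore settled, and we needed no information about the $ban$ atoms.

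*Unlisted cells.* Let $k$ be the initial position. The fragment $\{\alpha_k\}\subseteq R$ defeats $\alpha_{k+2}$ and contains no rule below $\alpha_{k+2}$. So $s_{k+2}$ is out. In the same way, $\{\alpha_{k-1}\}$ shows that $s_{k+1}$ is out. The cell can be read.

*Listed cells.* Treat them in the order of the list, and let $k$ be the initial position of the next one. The $val$ atoms of its inputs are settled, and hence so are its $ban$ atoms. By reachability $ban_k$ is in. Since $\sigma$ is a solution, $ban_{k+1}$ is out, and so $t_k$ is out. We still have $\alpha_k\in R$, so $s_{k+2}$ is out as before. Therefore $s_k$ is in, $t_{k-1}$ is in, and $s_{k-1}=s_{k+3}$ is out. The cell can now be read in position $k+1$.

All $val$ atoms are thus settled, and so are all gate atoms and $ban$ atoms. For a cell in position $k$ in $S$, the atoms $s_k,s_{k+1},s_{k+2}$ are already settled. This settles $t_{k-1}$, then $s_{k-1}$, and then the other $t$ atoms.

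Hence $head(T)=head(X)=S$. Since $T$ does not defeat $X$, neither does $R$. We conclude that $X\subseteq\Gamma(R)=R$, so $R$ is preferred. ∎

**Proposition 9.** Given a program $P$, it is $\Pi_2^P$-complete to decide whether $\mathcal{PAS}_G(P,<)\neq\emptyset$ for every preference relation $<$. The same holds for deciding whether $(P,<)$ satisfies Principle III for every $<$. Both problems are hard already for normal programs that have an answer set and no positive cycle.

*Proof:* Membership follows from Propositions 1(b) and 2. Quantify universally over $<$ and, for Principle III, over a candidate answer set. Then quantify existentially over a preferred set with consistent heads.

For hardness, take a formula $\forall x_1\dots x_n\exists y_1\dots y_m\,\varphi(x,y)$ with $m\geq1$. We may assume that $\varphi$ is satisfiable, after replacing it by its disjunction with a new universal variable.

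The network has the free cells $x_1,\dots,x_n$. For $1\le i\le m$ and $b\in\{0,1\}$ it has a cell $u_{i,b}$, and cells $z_{i,b,j}$ for $i<j\le m$. We use $y_i$ as an abbreviation for $u_{i,0}\oplus u_{i,1}$. The bans are as follows.

- The value $v$ of $u_{i,b}$ is banned iff $v\oplus u_{i,1-b}=b$ and
$$\varphi(x,\ y_1,\dots,y_{i-1},\ b,\ z_{i,b,i+1},\dots,z_{i,b,m})\ \text{ is false.}$$
- The value $v$ of $z_{i,b,j}$ is banned iff $y_i=b$ and $y_j\neq v$.

An assignment is a solution iff $z_{i,y_i,j}=y_j$ for all $i<j$ and $\varphi(x,y)$ is true. So the program $P$ of the network has an answer set.

Suppose that the quantified formula is false. Use Proposition 8(b) to enforce an $x$ for which no suitable $y$ exists. Then there is no preferred answer set.

Suppose that the formula is true, and let $\tau$ be any assignment. Keep its values of $x$. We determine $y_1,\dots,y_m$ in turn, so that each prefix extends to a satisfying assignment of $\varphi(x,\cdot)$. At step $i$ let $b=\tau(u_{i,0})\oplus\tau(u_{i,1})$. If the prefix $y_1,\dots,y_{i-1},b$ extends, change nothing. Otherwise flip $u_{i,b}$, which makes $y_i=1-b$. Finally set $z_{i,y_i,j}=y_j$ for all $i<j$. The result $\sigma$ is a solution.

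List the flipped $u$ cells by increasing $i$, followed by the changed $z$ cells. The circuits of a flipped cell $u_{i,b}$ read only $x$, the $u$ cells with a smaller first index, and the unchanged cells $u_{i,1-b}$ and $z_{i,b,j}$. Its old value is banned, because the prefix ending in $b$ has no satisfying extension. The circuits of a changed $z$ cell read only $u$ cells, and its old value is banned as well.

Thus $\sigma$ is reachable from $\tau$. By Proposition 8(c), $P$ has a preferred answer set under every preference relation. ∎

## Relation to the Other Descriptive Approaches

Šimko (2014) considers two further semantics and shows that $\mathcal{PAS}_{GNO}\subseteq\mathcal{PAS}_G\subseteq\mathcal{PAS}_D$. Both accept an answer set with generating set $R$ iff $R=\mathcal Q(P')$ for a reduct $P'$ of $P$.

- For $\mathcal{PAS}_D$, a rule $r$ is removed if some $p\in R$ defeats $r$ and it is not the case that $r$ defeats $p$ and $p<r$.
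- For $\mathcal{PAS}_{GNO}$, a rule $r$ is removed if $\mathcal Q(\{p\in R:p\not<r\})$ defeats it.

Call a cycle that consists of two negative arcs *direct*.

**Proposition 10.** Principle III holds for all guarded programs over $H$ and all preference relations

(a) under $\mathcal{PAS}_D$ iff no direct cycle of $H$ reaches an odd cycle;

(b) under $\mathcal{PAS}_{GNO}$ iff $H$ has no negative arc.

*Proof:* (a) Assume the condition, and let $P$ have an answer set. Let $U$ be the set of vertices that reach an odd cycle, and let $<'$ be the restriction of $<$ to $P\setminus P_U$. The program $P_U$ has a generating set, and $<'$ is empty on $P_U$. By Proposition 4, $(P,<')$ has a preferred set $R$. So $head(R)\in\mathcal{PAS}_G(P,<')\subseteq\mathcal{PAS}_D(P,<')$.

Suppose that $p\in R$ and $r$ defeat each other. Their heads differ, since $p$ does not defeat itself. The heads thus form a direct cycle, which lies outside $U$. Hence $<$ and $<'$ give the same reduct, and $head(R)\in\mathcal{PAS}_D(P,<)$.

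Conversely, construct $P[J]$ as in the proof of Proposition 7(c), starting from a direct cycle $C$. Let $S$ be its only answer set, with generating set $R$, and use $<_R$. Let $a\notin S$ and $b\in S$ be the vertices of $C$. The only false body element of the rule for $a$ is $\mathit{not}\ b$. This rule defeats the rule for $b$ and is preferred over it, so it stays in $P'$. Its positive body is true, and therefore $R\neq\mathcal Q(P')$.

(b) Without negative arcs no rule is ever removed. Given a negative arc from $u$ to $v$, possibly with $u=v$, use the example from the Introduction: prefer $v\leftarrow\mathit{not}\ u$ over the fact $u$. The only answer set is $\{u\}$. It is rejected, since the first rule stays in $P'$. ∎

The three classes of graphs that guarantee Principle III are therefore strictly nested, in the same order as the semantics.

## An Example

We return to the six rules of Example 1. Their graph has one cycle,
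$$rec(car_1)\xrightarrow{+}\neg rec(car_2)\xrightarrow{-}rec(car_2)\xrightarrow{+}\neg rec(car_1)\xrightarrow{-}rec(car_1),$$
and it is even. By Corollary 1, every way of generating the preferences leaves a preferred answer set. This remains true for any added rules that keep the program guarded and create no odd cycle.

The developer may also add a constraint on the database, such as $inc\leftarrow safe(car_2),\ recalled(car_2),\ \mathit{not}\ inc$. The even cycle does not reach its odd loop. By Proposition 7(c), the program has a preferred answer set whenever it has an answer set.

The constraint on $rec(car_2)$ in Example 1 is reached by the even cycle. The fragment $\{r_2,u_4,u_2\}$ withstands every set of rules, because every fragment that defeats $u_4$ contains $r_3$. So every preferred set would have to derive $rec(car_2)$, which the constraint forbids.

## Conclusions

Under $\mathcal{PAS}_G$, preferences need an even cycle to have any effect. They can violate Principle II only if such a cycle has a positive arc. They can destroy the consistency of a guarded program only if such a cycle reaches an odd one. Each of these conditions is exact at the level of dependency graphs. For individual programs, the exact test for Principle III is $\Pi_2^P$-complete.

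All our results concern finite programs. We leave open the infinite case, and an exact graph condition for Principle III that also covers unguarded uses of classical negation.
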